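\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PoA}{\mathrm{PoA}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Price of anarchy in electric vehicle charging games with convex prices: How fast Nash equilibria approach social welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a game in which $m$ electric vehicles with heterogeneous constraints schedule their charging. Deori, Margellos and Prandini proved that its price of anarchy tends to one almost surely if the price is affine and the vehicles are i.i.d.\ with square integrable charging levels. We determine the speed of this convergence, for convex increasing prices and for stationary ergodic populations with only a first moment. For almost every profile of the inflexible demand, the price of anarchy is almost surely $1+K/m^2+o(1/m^2)$, where $K$ is a deterministic constant that we identify. Moreover, either $K>0$, or the equilibrium is exactly optimal for all large $m$. For every finite population we prove a bound that is quadratic in the largest share of demand held by one vehicle. Its constant is optimal for affine prices, whatever the horizon and the price coefficients. For linear and monomial prices the order $1/m^2$ persists under ramping and other polyhedral constraints.
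\end{abstract}

\section{Introduction}\label{sec:intro}
A plug-in electric vehicle (PEV) is usually parked for longer than it takes to charge, so a large fleet can shift a considerable load to hours of low demand. A single operator would choose this shift by minimizing the total electricity bill. If instead each vehicle minimizes its own bill, and the price rises with demand, the outcome is a Nash equilibrium of a game \cite{MCH}. The \emph{price of anarchy} \cite{KP} is the ratio between the total costs in the second and in the first situation.

Deori, Margellos and Prandini \cite[Theorem 2]{DMP} showed that this ratio tends to one almost surely as the number $m$ of vehicles grows. They assume an affine price, i.i.d.\ constraint parameters, and charging levels with a finite second moment. Their proof gives an error $O(1/m)$, and they propose non-affine prices as further work. Paccagnan, Parise and Lygeros \cite{PPL} obtained an error $O(1/\sqrt m)$ for uniformly bounded convex constraint sets and for linear or monomial prices. They also showed that for any other price function common to all time slots, convergence fails on suitable convex sets. Under the usual charging constraints, De Paola, Angeli and Strbac \cite{DAS} proved efficiency for general prices, but for Wardrop equilibria, in which vehicles ignore their own effect on the price. The bounds of \cite{RS,JBGO} allow prices that differ more freely across time slots, and do not tend to one with $m$. An error of order $1/m^2$ is familiar from symmetric Cournot competition, and was recently computed for identical batteries under a linear price \cite{JNS}. Those computations rely on a closed form of the symmetric equilibrium.

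To our knowledge, the true order of the error for a heterogeneous fleet has not been determined, even for affine prices. Our contributions are as follows.

(1) For every finite fleet and for convex increasing prices, we bound the error by a multiple of the squared share of total demand that one vehicle can draw in one time slot (Theorem \ref{thm:finite}). For affine prices the constant is optimal for each choice of price coefficients. With unit charging levels, equal coefficients and $h\le m/2$ time slots, the worst-case error is $\min\{h/m,h^4/m^2\}$ up to an absolute factor (Theorem \ref{thm:sharp}).

(2) For the prices of \cite{PPL} and polyhedral constraints with a common matrix, which include the ramping constraints used there, we improve $O(1/\sqrt m)$ to $O(1/m^2)$ (Theorem \ref{thm:poly}).

(3) Our main result (Theorem \ref{thm:main}) extends \cite[Theorem 2]{DMP} to convex prices, dependent vehicles and a first moment. It also gives the almost sure limit of $m^2$ times the error, for all non-PEV demands outside a null set. The null set cannot be removed, the first moment cannot be lowered, and the way our prices depend on time is necessary for convergence (Section \ref{sec:limits}).

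Some of our tools are classical. Charging constraints define base polytopes of submodular functions (see, e.g., \cite{MLA}). The greedy construction in Proposition \ref{prop:greedy} is due to Edmonds \cite{Edm}, and the description of the optimum by a chain of saturated sets to Fujishige \cite{Fuj}. We include the short proofs of the cases we need. Theorem \ref{thm:poly} uses the conformal decomposition known from proximity results in integer programming \cite{CGST}.

Section \ref{sec:problem} sets up the problem. Section \ref{sec:finite} treats finite populations, Section \ref{sec:hetero} treats random populations of growing size, and Section \ref{sec:concl} lists open questions.

\section{Electric vehicle charging control problem}\label{sec:problem}
\subsection{Cooperative set-up}
Let $H=\{0,\dots,h-1\}$, $h\ge2$, be the set of time slots and $I=\{1,\dots,m\}$ the set of vehicles. For $y\in\R^h$ and $S\subseteq H$ write $y(S)=\sum_{t\in S}y^t$. Vehicle $i$ has a charging level $\gamma^i$ and rate limits $\underline x^i,\overline x^i\in\R^h$, and its constraint set is
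\[
X^i=\{x^i\in\R^h:\ x^i(H)=\gamma^i,\ \ \underline x^{it}\le x^{it}\le\overline x^{it}\text{ for all }t\in H\}.
\]
Let $X=X^1\times\dots\times X^m$. Slot $t$ has a non-PEV demand $x^{0t}$ and a price coefficient $p^t$. Given $x\in X$, the price in that slot is $g(u^t)$, where
\[
u^t=u^t(x)=\frac{p^t}{m}\Big(\sum_{i\in I}x^{it}+x^{0t}\Big).
\]
Thus $u^t$ is the ratio of demand to a capacity $m/p^t$ that scales with the population, as in \cite{MCH,PPL}. Put $w^t=1/p^t$, $\overline p=\max_tp^t$, $\underline p=\min_tp^t$ and $c(u)=ug(u)$.

\begin{assumption}\label{ass:basic}
a) For all $i$ and $t$, $X^i$ is nonempty, $\gamma^i>0$, $\underline x^{it}\ge0$, $x^{0t}\ge0$ and $p^t>0$.\\
b) The function $g:[0,\infty)\to[0,\infty)$ is convex, strictly increasing and continuously differentiable, and $c$ is twice continuously differentiable.
\end{assumption}
It follows that $c'=g+ug'$ is strictly increasing, and that $c''(u)\ge2g'(u)>0$ for $u>0$. A social optimum $x^\star$ solves
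\[
\mathcal P:\quad\min_{x\in X}F^m(x),\qquad
F^m(x)=\sum_{t\in H}\Big(\sum_{i\in I}x^{it}+x^{0t}\Big)g(u^t)=m\sum_{t\in H}w^tc(u^t).
\]

\subsection{Non-cooperative set-up}
In the game, vehicle $i$ minimizes its bill $f(x^i,x^{-i})=\sum_tx^{it}g(u^t(x))$ over $X^i$, given the decisions $x^{-i}$ of the others.

\begin{definition}
The set $N$ of Nash equilibria consists of all $x\in X$ such that $x^i$ minimizes $f(\cdot,x^{-i})$ over $X^i$ for every $i$. The price of anarchy is $\PoA_m=\max_{x\in N}F^m(x)/F^m(x^\star)$.
\end{definition}
The bill is convex in $x^i$, with partial derivatives
\[
\mu^{it}=g(u^t)+g'(u^t)\,p^tx^{it}/m .
\]
Hence $N$ is nonempty \cite{Ros} and compact, and $x\in X$ belongs to $N$ if and only if
\begin{equation}\label{eq:VI}
\ip{\mu^i}{y-x^i}\ge0\qquad\text{for all }y\in X^i,\ i\in I.
\end{equation}
Uniqueness results can be found in \cite{DMP,JBGO,Har}. For $g(u)=u$, all costs are those of \cite{DMP} divided by $m$, so the equilibria and the price of anarchy are the same as there. We call this the \emph{affine case}.

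\section{Nash equilibria versus social optima}\label{sec:finite}
Assumption \ref{ass:basic} is in force in Sections \ref{sec:sat} and \ref{sec:poa}.

\subsection{Nash equilibria and saturated sets}\label{sec:sat}
For $S\subseteq H$ let
\[
\rho^i(S)=\min\{\overline x^i(S),\ \gamma^i-\underline x^i(H\setminus S)\}.
\]
Every $x^i\in X^i$ satisfies $x^i(S)\le\rho^i(S)$. We say that $x^i$ \emph{saturates} $S$ if equality holds. We say that $x^i$ \emph{can move from $s$ to $t$} if $x^{is}>\underline x^{is}$ and $x^{it}<\overline x^{it}$.

\begin{proposition}\label{prop:greedy}
a) If $x^i\in X^i$ cannot move from any $s\notin S$ to any $t\in S$, then it saturates $S$.\\
b) For every ordering of $H$, some $x^i\in X^i$, called greedy, saturates all initial segments.
\end{proposition}
\begin{proof}
a) Either all coordinates in $S$ are at their upper limits, or all coordinates outside $S$ are at their lower limits. b) Start from $\underline x^i$ and raise the coordinates to their upper limits in the given order, stopping when the total reaches $\gamma^i$. Then apply a).
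\end{proof}

We will often sum by parts. Let $a\in\R^h$ take the values $a_1<\dots<a_k$, with sublevel sets $T_j=\{t:a^t\le a_j\}$. If $y(H)=\tilde y(H)$, then
\begin{equation}\label{eq:abel}
\ip{a}{\tilde y-y}=\sum_{j<k}(a_{j+1}-a_j)\big(y(T_j)-\tilde y(T_j)\big).
\end{equation}

The next property of equilibria does not involve $g$.

\begin{proposition}\label{prop:move}
If $x\in N$ and $x^i$ can move from $s$ to $t$, then $u^s\le u^t+p^tx^{it}/m$.
\end{proposition}
\begin{proof}
By \eqref{eq:VI} and convexity of $g$, we have $g(u^s)\le\mu^{is}\le\mu^{it}\le g(u^t+p^tx^{it}/m)$. The claim follows because $g$ is strictly increasing.
\end{proof}

Saturated sets give a lower bound on the optimal cost. Given a partition of $H$ into groups $G_1,\dots,G_k$, the \emph{group average} of $u$ is the vector $v$ with
$v^t=\sum_{s\in G_j}w^su^s/w(G_j)$ for $t\in G_j$.

\begin{proposition}\label{prop:average}
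Let $x\in X$, $u=u(x)$, and let $v$ be the group average of $u$. Suppose that the value of $v$ on $G_j$ is strictly increasing in $j$, and that every $x^i$ saturates every set $G_1\cup\dots\cup G_j$. Then
\begin{equation}\label{eq:average}
\frac{F^m(x^\star)}m\ge\sum_tw^tc(v^t),\qquad
\frac{F^m(x)}m=\sum_tw^tc(v^t)+\frac12\sum_tw^tc''(\theta^t)(u^t-v^t)^2,
\end{equation}
for some $\theta^t$ between $u^t$ and $v^t$.
\end{proposition}
\begin{proof}
Since $c'(v^t)$ is constant on groups, $\sum_tw^tc'(v^t)(u^t-v^t)=0$. The equality in \eqref{eq:average} is therefore Taylor's formula. For $\tilde u=u(x^\star)$, convexity of $c$ gives
\[
\sum_tw^t\big(c(\tilde u^t)-c(v^t)\big)\ge\sum_tw^tc'(v^t)(\tilde u^t-u^t)
=\frac1m\sum_{i}\sum_tc'(v^t)(x^{it,\star}-x^{it}).
\]
Each $x^i$ saturates the sublevel sets of the vector $(c'(v^t))_t$. By \eqref{eq:abel}, each inner sum is nonnegative.
\end{proof}

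\subsection{Price of anarchy}\label{sec:poa}
Define the quadratic form
\begin{equation}\label{eq:V}
V(z)=\sum_{s<t}w^sw^t(z^s-z^t)^2=w(H)\sum_tw^t(z^t)^2-\Big(\sum_tw^tz^t\Big)^2
\end{equation}
and, with $\tau$ ranging over the permutations of $H$, the constant
\[
C(p)=\max_\tau\sum_{0\le k<l\le h-1}\frac{\big(p^{\tau(k)}+\dots+p^{\tau(l-1)}\big)^2}{p^{\tau(k)}p^{\tau(l)}}.
\]
If all coefficients are equal, $C(p)=h^2(h^2-1)/12$.

\begin{proposition}\label{prop:intervals}
If the union of the intervals $[z^t,z^t+p^t]$, $t\in H$, is connected, then $V(z)\le C(p)$.
\end{proposition}
\begin{proof}
The form $V$ is invariant under a common translation, and the admissible $z$ with $\min_tz^t=0$ form a compact set. Let $z$ be a maximizer. Suppose that two of its intervals share an interior point. The intersection graph of the intervals is connected, so it has a spanning tree containing the edge between these two. Deleting that edge splits $H$ into two connected parts $T$ and $H\setminus T$. For small $\varepsilon>0$ both vectors $z\pm\varepsilon\mathbf 1_T$ are admissible, and
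\[
V(z+\varepsilon\mathbf 1_T)+V(z-\varepsilon\mathbf 1_T)=2V(z)+2\varepsilon^2V(\mathbf 1_T)>2V(z),
\]
a contradiction. So the intervals lie end to end in some order $\tau$, and $V(z)$ is the corresponding sum in the definition of $C(p)$.
\end{proof}

Let $D_m=\sum_i\gamma^i+x^0(H)$ be the total demand. Let $r_m=\max_{i,t}\min\{\overline x^{it},\gamma^i\}$, so that no vehicle draws more than $r_m$ in one slot. Finally, put
\[
\bar u=\frac{D_m}{m\,w(H)},\qquad
\beta_m=\frac{\bar u^2}{2c(\bar u)}\max\{c''(u):0\le u\le\overline pD_m/m\}.
\]
The factor $\beta_m$ depends on the demands only through $D_m/m$, and $\beta_m=1$ in the affine case.

\begin{theorem}\label{thm:finite}
Under Assumption \ref{ass:basic}, for every $m\ge1$,
\[
\PoA_m\le1+\beta_m\,C(p)\Big(\frac{r_m}{D_m}\Big)^2 .
\]
\end{theorem}
\begin{proof}
Let $x\in N$ and $\delta=r_m/m>0$. Group the slots according to the connected components of $\bigcup_t[u^t,u^t+\delta p^t]$, numbered from left to right. If $s$ lies in a later group than $t$, then $u^s>u^t+\delta p^t$, so no vehicle can move from $s$ to $t$ by Proposition \ref{prop:move}. In view of Proposition \ref{prop:greedy}.a), Proposition \ref{prop:average} applies to these groups and to the group average $v$.

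Put $z=(u-v)/\delta$. For each group, the intervals $[z^t,z^t+p^t]$ have a connected union. This union contains $0$, because $0$ is a weighted average of their left endpoints. Hence the union over all $t\in H$ is connected, and $V(z)\le C(p)$ by Proposition \ref{prop:intervals}. As $\sum_tw^tz^t=0$, \eqref{eq:V} gives
\[
\sum_tw^t(u^t-v^t)^2\le\delta^2C(p)/w(H).
\]
All $u^t$ and $v^t$ lie in $[0,\overline pD_m/m]$. Also $F^m(x^\star)/m\ge w(H)c(\bar u)$ by Jensen's inequality. By \eqref{eq:average},
\[
\frac{F^m(x)-F^m(x^\star)}{F^m(x^\star)}\le\frac{\beta_m}{\bar u^2}\cdot\frac{\delta^2C(p)}{w(H)^2}=\beta_mC(p)\frac{r_m^2}{D_m^2}.\qedhere
\]
\end{proof}

We now show that the bound is sharp. In the affine case, let $W_m$ be the supremum of $\PoA_m$ over all non-PEV demands and all fleets of $m$ vehicles with $\gamma^i=1$.

\begin{theorem}\label{thm:sharp}
a) For every $h$ and $p$, $\lim_{m\to\infty}m^2(W_m-1)=C(p)$.\\
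b) If all price coefficients are equal and $m\ge2h$, then
\[
\frac1{512}\min\Big\{\frac hm,\frac{h^4}{m^2}\Big\}\le W_m-1\le\min\Big\{\frac hm,\frac{h^4}{m^2}\Big\}.
\]
\end{theorem}
\begin{proof}
1) \emph{Upper bounds.} Since $r_m\le1$ and $D_m\ge m$, Theorem \ref{thm:finite} gives $W_m-1\le C(p)/m^2$. In b) we may take $p^t=1$. The bound $h/m$ is then the argument of \cite{DMP}. By \cite[Proposition 4]{DMP}, the equilibrium minimizes $mF^m(x)+\sum_{i,t}(x^{it})^2$ over $X$. The first term is at least $m^2/h$, and the second lies in $[0,m]$.

2) \emph{A construction.} Let $\Lambda\subseteq\{1,\dots,h-1\}$, let $\varepsilon\in(0,1)$, and let $n\ge1$ be an integer with $nh\le m$. Let $z\in\R^h$ satisfy $\sum_tw^tz^t=0$, and put
\[
y^t=w^t\big(m/w(H)+z^t\big),\qquad\phi^t=\sum_{s\ge t}w^sz^s.
\]
Suppose that $y^t\ge n$ for all $t$, that $\phi^t=0$ for $t\notin\Lambda$, and that
\begin{equation}\label{eq:link}
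z^t-z^{t-1}=(1-\varepsilon)p^{t-1}-\varepsilon p^t,\qquad0\le\phi^t\le n\varepsilon\qquad(t\in\Lambda).
\end{equation}
We claim that $W_m\ge1+V(z)/m^2$.

Take $x^0=0$. For each $t\in\Lambda$ take $n$ vehicles with limits $[0,1]$ in slots $t-1$ and $t$ and zero limits elsewhere. Let them charge $1-\varepsilon$ in slot $t-1$ and $\varepsilon$ in slot $t$. Together these vehicles put at most $n$ in any slot. Divide the rest of the load $y$ equally among the other $m-n|\Lambda|>0$ vehicles, and set their lower and upper limits equal to the resulting profile. Since $y(H)=m$, all charging levels are $1$.

The equality in \eqref{eq:link} says that each flexible vehicle has the same $\mu^{it}$ in its two slots, so this profile is an equilibrium. The inequality allows us to shift $\phi^t$ from slot $t$ to slot $t-1$ for all $t\in\Lambda$, which produces the load $mw/w(H)$. By \eqref{eq:V}, the ratio of the two costs is $1+V(z)/m^2$. This proves the claim.

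3) \emph{Lower bound in a).} Relabel the slots so that the identity attains the maximum in $C(p)$, and take $\Lambda=\{1,\dots,h-1\}$. The equalities in \eqref{eq:link} determine $z$ independently of $m$. For small $\varepsilon$, $z^t$ increases with $t$, so $\phi^t\ge0$. Choose $n\ge\max_t\phi^t/\varepsilon$. All conditions then hold for large $m$, and $V(z)\to C(p)$ as $\varepsilon\to0$.

4) \emph{Lower bound in b).} Take $\varepsilon=1/4$, $n=\lfloor m/(2h)\rfloor$ and $k=\min\{h,\lfloor2\sqrt n\rfloor\}\ge2$. Choose $\lfloor h/k\rfloor$ disjoint runs of $k$ consecutive slots. At position $j=0,\dots,k-1$ of a run put $z^t=(2j-k+1)/4$, and put $z^t=0$ outside the runs. Let $\Lambda$ consist of the positions $j\ge1$. At position $j$ we have $\phi^t=j(k-j)/4\le k^2/16\le n/4$. Also $y^t\ge2n-k/4\ge n$. So the construction applies, with
\[
V(z)=h\Big\lfloor\frac hk\Big\rfloor\frac{k(k^2-1)}{48}\ge\frac{h^2k^2}{128}.
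\]
Finally, $k^2\ge\min\{h^2,n\}\ge\min\{h^2,m/(4h)\}$.
\end{proof}

In the setting of b), the estimate implicit in \cite{DMP} thus has the right order until $m$ reaches about $h^3$, and the quadratic rate takes over from there.

\subsection{Polyhedral constraints}\label{sec:poly}
In this subsection only, we use the model of \cite{PPL}. Agent $i$ chooses $x^i$ in a nonempty compact convex set $X^i$ and pays $\ip{\pi(\sigma)}{x^i}$, where $\sigma=\frac1m\sum_ix^i$ ranges over $\Sigma=\frac1m\sum_iX^i$. The social cost is $J(\sigma)=\ip{\pi(\sigma)}{\sigma+d}$ for a fixed vector $d$. Theorems 1 and 2.a) of \cite{PPL} give an additive loss $O(1/\sqrt m)$ in two cases. The first is $\pi(\sigma)=Q(\sigma+d)$ with $Q=Q^\top\succ0$. The second is $\pi^t(\sigma)$ proportional to $(\sigma^t+d^t)^k$, with $k>0$, $d>0$ and $\sigma\ge0$. In both cases $\nabla J$ is a positive multiple of $\pi$.

\begin{theorem}\label{thm:poly}
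Let $X^i=\{y\in\R^h:Ay\le b^i\}\subseteq\{y:\|y\|\le R\}$ for all $i$. Let $\pi$ be continuously differentiable near $\Sigma$. Suppose that on $\Sigma$ it is strongly monotone with constant $\alpha>0$, that $\|\nabla\pi\|\le L$, and that $\nabla J=\theta\pi$ for a constant $\theta>0$. There is a constant $\kappa$, depending only on $A$, such that the aggregate $\sigma$ of every Nash equilibrium satisfies
\[
J(\sigma)-\min_\Sigma J\le\frac{\theta(\kappa LR)^2}{\alpha m^2}.
\]
\end{theorem}
\begin{proof}
Consider the finitely many cones obtained by requiring each entry of $Ae$ to be nonnegative, zero or nonpositive. Choose finitely many unit generators for each cone, and let $\mathcal E$ be the set of all of them. As $\mathcal E$ is finite, there is $\kappa$ such that $\sum_e|a_e|\le\kappa\|\sum_ea_ee\|$ for every linear combination of linearly independent elements of $\mathcal E$.

Let $x$ be an equilibrium, and let $x^\star$ be an optimum with aggregate $\sigma^\star$. The vector $x^{i,\star}-x^i$ lies in the cone given by the signs of $A(x^{i,\star}-x^i)$. These signs are nonpositive in the rows active at $x^i$, so every generator $e$ of this cone is a feasible direction at $x^i$. The gradient of the cost of agent $i$ differs from $\pi(\sigma)$ by at most $LR/m$ in norm. First-order optimality thus gives $\ip{\pi(\sigma)}e\ge-LR/m$.

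Averaging over $i$, we see that $\sigma^\star-\sigma$ is a nonnegative combination of elements of $\mathcal E$ that satisfy this inequality. By Carath\'eodory's theorem they can be taken linearly independent. Using also strong monotonicity and $\ip{\pi(\sigma^\star)}{\sigma-\sigma^\star}\ge0$, we get
\[
\alpha\|\sigma-\sigma^\star\|^2\le\ip{\pi(\sigma)}{\sigma-\sigma^\star}\le\frac{\kappa LR}m\|\sigma-\sigma^\star\|.
\]
So the middle term is at most $(\kappa LR)^2/(\alpha m^2)$. Since $J$ is convex on $\Sigma$, $J(\sigma)-J(\sigma^\star)$ is at most $\theta$ times that term.
\end{proof}

\begin{remark}
For arbitrary convex sets in the ball of radius $R$, the worst-case order is $1/m$. Averaging the first-order conditions in the directions $x^{i,\star}-x^i$ bounds the loss by $2\theta LR^2/m$. For the converse, let $h=2$, $\pi(\sigma)=\sigma$, $d=0$, $m$ even and $\varepsilon=1/(2m+3)$. Give half of the agents the segment from $(3,1)$ to $(4-2\varepsilon,0)$, and give the others its mirror image in the diagonal. The first endpoints form an equilibrium, since $(2+3/m)(1-2\varepsilon)=2+1/m$. Their aggregate is $(2,2)$, while the second endpoints have aggregate $(2-\varepsilon,2-\varepsilon)$. The price of anarchy is therefore at least $1+\varepsilon$.
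\end{remark}

\section{Effect of heterogeneity}\label{sec:hetero}
We return to the game of Section \ref{sec:problem} and let the parameters $\xi^i=(\gamma^i,\underline x^i,\overline x^i)$ be random.

\begin{assumption}\label{ass:random}
The sequence $\{\xi^i\}_{i\ge1}$ is stationary and ergodic (for instance i.i.d.), and $\E[\gamma^1]<\infty$. Moreover, $x^0/m\to\hat x^0\in[0,\infty)^h$ as $m\to\infty$.
\end{assumption}

\subsection{The limiting problem}
Put $\hat\rho(S)=\E[\rho^1(S)]$ and
\[
\hat X=\{\sigma\in[0,\infty)^h:\ \sigma(H)=\E[\gamma^1],\ \ \sigma(S)\le\hat\rho(S)\text{ for all }S\subseteq H\}.
\]
This polytope contains the expectation of the greedy profile for any ordering. Define
\begin{equation}\label{eq:limit}
\hat\sigma=\arg\min_{\sigma\in\hat X}\sum_tp^t(\sigma^t+\hat x^{0t})^2,\qquad\lambda^t=p^t(\hat\sigma^t+\hat x^{0t}).
\end{equation}
Let $B_1,\dots,B_k$ be the level sets of $\lambda$, in increasing order of value. We call them \emph{blocks}. A block with several slots is a valley that has been filled to a common price. Put $S_0=\emptyset$ and $S_j=B_1\cup\dots\cup B_j$, and define
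\begin{align*}
\mathcal S&=\{S:\ S_{j-1}\subsetneq S\subsetneq S_j\text{ for some }j\},\\
Z&=\{z\in\R^h:\ \textstyle\sum_{t\in B_j}w^tz^t=0\text{ for all }j\},\\
Y^i&=\{y\in X^i:\ y\text{ saturates }S_1,\dots,S_k\}.
\end{align*}
The set $Y^i$ is nonempty by Proposition \ref{prop:greedy}.b). It is described by the rate limits and a fixed total in each block, so it is a product over the blocks. For $z\in\R^h$ let
\begin{equation}\label{eq:chi}
\chi^i(z)=\arg\min_{y\in Y^i}\sum_t\Big(z^ty^t+\frac{p^t}2(y^t)^2\Big).
\end{equation}
This is a measurable function of $\xi^i$, of norm at most $\gamma^i$. We will see that at equilibrium $u$ deviates from its block average by $z/m+o(1/m)$, where $z$ solves
\begin{equation}\label{eq:clear}
\E[\chi^1(z)]=\hat\sigma,\qquad z\in Z.
\end{equation}
None of these objects depends on $g$.

\begin{definition}
The demand $\hat x^0$ is \emph{regular} if $\lambda^t>0$ for all $t$, $\hat\sigma(S)<\hat\rho(S)$ for all $S\in\mathcal S$, and \eqref{eq:clear} has at most one solution.
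\end{definition}

\begin{proposition}\label{prop:generic}
Under Assumptions \ref{ass:basic} and \ref{ass:random}, fix $p$ and the law of $\xi^1$. Lebesgue almost every $\hat x^0\in[0,\infty)^h$ is regular and is such that either all blocks are singletons, or $z=0$ does not solve \eqref{eq:clear}.
\end{proposition}
\begin{proof}
Let $\sigma^\circ$ be the expected greedy profile for an ordering by increasing $\lambda$, so that $\sigma^\circ(S_j)=\hat\rho(S_j)$. Optimality in \eqref{eq:limit} gives $\ip\lambda{\sigma^\circ-\hat\sigma}\ge0$. All terms in the expansion \eqref{eq:abel} of this product are nonpositive. Hence $\hat\sigma(S_j)=\hat\rho(S_j)$ for all $j$.

We may assume $\hat x^0>0$, which gives $\lambda>0$. There are finitely many ordered partitions of $H$, so we may fix one and consider only demands that have it as their list of blocks. This fixes $\mathcal S$, $Z$ and $\chi^1$. If $k=h$, then $\mathcal S=\emptyset$ and $Z=\{0\}$, and there is nothing to prove. Otherwise the affine space
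\[
\mathcal A=\{\sigma\in\R^h:\sigma(S_j)=\hat\rho(S_j)\text{ for all }j\}
\]
has positive dimension. Since $\lambda$ is constant on blocks, $\hat\sigma=T(\hat x^0)$, where
\[
T(d)^t=w^t\,\frac{\hat\rho(S_j)-\hat\rho(S_{j-1})+d(B_j)}{w(B_j)}-d^t\qquad(t\in B_j).
\]
The affine map $T:\R^h\to\mathcal A$ is onto, as $T(-\sigma)=\sigma$ for $\sigma\in\mathcal A$. So preimages of null subsets of $\mathcal A$ are null. The point $\E[\chi^1(0)]$ and the hyperplanes $\{\sigma\in\mathcal A:\sigma(S)=\hat\rho(S)\}$, $S\in\mathcal S$, are null in $\mathcal A$. It remains to show that, for almost every $\sigma\in\mathcal A$, the equation $\E[\chi^1(z)]=\sigma$ has at most one solution in $Z$.

Let $\psi(z)$ be the optimal value in \eqref{eq:chi} for $i=1$. Since $|\psi(z)-\psi(0)|\le\gamma^1\|z\|_\infty$, the function $\Phi(z)=\E[\psi(z)-\psi(0)]$ is finite. Define a convex function $\Psi:\mathcal A\to[0,\infty]$ by
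\[
\Psi(\sigma)=\sup_{z\in\R^h}\{\Phi(z)-\ip z\sigma\}.
\]
Suppose $\E[\chi^1(z)]=\sigma$. Taking expectations in $\psi(\tilde z)\le\psi(z)+\ip{\tilde z-z}{\chi^1(z)}$ shows that $z$ attains the supremum. Hence $\Psi(\tilde\sigma)\ge\Psi(\sigma)-\ip z{\tilde\sigma-\sigma}$ for all $\tilde\sigma\in\mathcal A$, that is, $-z$ defines a subgradient of $\Psi$ at $\sigma$.

Distinct elements of $Z$ define distinct subgradients. Indeed, a vector orthogonal to the directions of $\mathcal A$ is constant on blocks, and the only such vector in $Z$ is $0$. Finally, a proper convex function has more than one subgradient only on a null set: the boundary of its domain is null, and it is differentiable almost everywhere in the interior \cite[Theorem 25.5]{Roc}.
\end{proof}

\subsection{Asymptotic price of anarchy}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:basic} and \ref{ass:random} hold.

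a) For every $\hat x^0$, $\PoA_m\to1$ ($\PP$-a.s.). More precisely, $\PoA_m-1$ is almost surely $o(m^{2/\nu-2})$ if $\E[(\gamma^1)^\nu]<\infty$ for some $\nu\ge1$, and $O(m^{-2})$ if $\gamma^1$ or $\overline x^1$ is bounded.

b) If $\hat x^0$ is regular, then \eqref{eq:clear} has exactly one solution $z$, and
\begin{equation}\label{eq:K}
\lim_{m\to\infty}m^2(\PoA_m-1)=K:=\frac{\sum_tw^tc''(\lambda^t)(z^t)^2}{2\sum_tw^tc(\lambda^t)}\qquad(\PP\text{-a.s.}).
\end{equation}

c) Lebesgue almost every $\hat x^0$ is regular and obeys the following alternative. If two slots have the same value of $\lambda$, then $K>0$. Otherwise, almost surely, $\PoA_m=1$ for all large $m$.
\end{theorem}
\begin{proof}
By Birkhoff's ergodic theorem, the averages over $i\le m$ of any integrable function of $\xi^i$ converge almost surely to its mean. If $\E[(\gamma^1)^\nu]<\infty$, this gives $(\gamma^m)^\nu/m\to0$, and so $r_m\le\max_{i\le m}\gamma^i=o(m^{1/\nu})$. In particular $r_m/m\to0$. Also $D_m/m$ has a finite positive limit, so $\beta_m$ is bounded. Part a) now follows from Theorem \ref{thm:finite}.

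For b) we need a stability estimate. Let $a,q\in\R^h$, and let $y\in Y^i$ satisfy
\begin{equation}\label{eq:pertVI}
\sum_t(a^t+q^ty^t)(\tilde y^t-y^t)\ge0\qquad\text{for all }\tilde y\in Y^i.
\end{equation}
Take $\tilde y=\chi^i(z)$, and add the optimality condition of \eqref{eq:chi} tested at $y$. With $e=\chi^i(z)-y$, the result is $\sum_tp^t(e^t)^2\le\sum_t\big(a^t-z^t+(q^t-p^t)y^t\big)e^t$. Therefore
\begin{equation}\label{eq:stab}
\underline p\,\|y-\chi^i(z)\|\le\|a-z\|+\|q-p\|_\infty\gamma^i.
\end{equation}
In particular, every $\chi^i$ is Lipschitz with constant $1/\underline p$.

Fix an outcome for which the averages of $\rho^i(S)$, $\rho^i(S)\mathbf 1_{\{\gamma^i\le n\}}$ and $\chi^i(z)$ converge to their means, for all $S\subseteq H$, $n\in\mathbb N$ and rational $z$. These outcomes have probability one. The list includes $\gamma^i=\rho^i(H)$, and by the Lipschitz property the convergence extends to all $z\in\R^h$. For each $m$ let $x$ be a worst equilibrium, let $u=u(x)$, let $v$ be the group average of $u$ over the blocks, and put
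\[
\sigma_m=\frac1m\sum_ix^i,\qquad\zeta_m=m(u-v)\in Z.
\]

1) \emph{$\sigma_m\to\hat\sigma$.} The sequence $\sigma_m$ is bounded. Let $\sigma$ be its limit along a subsequence. Then $\sigma\in\hat X$, and $u$ tends to the vector $\tilde\lambda$ with $\tilde\lambda^t=p^t(\sigma^t+\hat x^{0t})$. Let $S$ be a sublevel set of $\tilde\lambda$. For $s\notin S$ and $t\in S$, the difference $u^s-u^t$ has a positive limit, whereas $r_m/m\to0$. By Propositions \ref{prop:move} and \ref{prop:greedy}.a), all vehicles eventually saturate $S$. Hence $\sigma(S)=\hat\rho(S)$. By \eqref{eq:abel}, $\ip{\tilde\lambda}{\tilde\sigma-\sigma}\ge0$ for all $\tilde\sigma\in\hat X$. This is the optimality condition of \eqref{eq:limit}, so $\sigma=\hat\sigma$.

It follows that $u\to\lambda$ and $v\to\lambda$. The same saturation argument now shows that, for all large $m$, $x^i\in Y^i$ for every $i\le m$.

2) \emph{$\zeta_m$ is bounded.} Otherwise, along a subsequence, $\|\zeta_m\|\to\infty$ and $\zeta_m/\|\zeta_m\|\to e\in Z\setminus\{0\}$. The vector $e$ is not constant on some block $B_j$. Let $S\in\mathcal S$ be the union of $S_{j-1}$ and the set of minimizers of $e$ in $B_j$. For $s\notin S$ and $t\in S$ we have $m(u^s-u^t)\to\infty$. Indeed, either $\lambda^s>\lambda^t$, or both slots lie in $B_j$ and $e^s>e^t$.

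Fix $n$. By Propositions \ref{prop:move} and \ref{prop:greedy}.a), all vehicles with $\gamma^i\le n$ eventually saturate $S$. Thus $\hat\sigma(S)\ge\E[\rho^1(S)\mathbf 1_{\{\gamma^1\le n\}}]$. Letting $n\to\infty$ gives $\hat\sigma(S)\ge\hat\rho(S)$, which contradicts regularity.

3) \emph{$\zeta_m$ converges to a solution of \eqref{eq:clear}.} For large $m$, restrict \eqref{eq:VI} to $Y^i$. This set is a product over the blocks with fixed block totals. So, on each block, we may subtract a constant from $\mu^i$ and then multiply by a positive constant. Consequently $y=x^i$ satisfies \eqref{eq:pertVI} with
\[
a^t=\frac{m\,(g(u^t)-g(v^t))}{g'(\lambda^t)},\qquad q^t=p^t\,\frac{g'(u^t)}{g'(\lambda^t)}.
\]
Here $g'(\lambda^t)>0$ because $\lambda^t>0$. Let $\zeta_m\to z\in Z$ along a subsequence. Then $q\to p$, and $a\to z$ by the mean value theorem. Averaging \eqref{eq:stab} over $i$ gives
\[
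\Big\|\sigma_m-\frac1m\sum_i\chi^i(z)\Big\|\to0,
\]
so $z$ solves \eqref{eq:clear}. By step 2) such a limit point exists, and by regularity it is unique. Hence $\zeta_m\to z$.

4) \emph{For large $m$, $v=u(\tilde x)$ for some $\tilde x\in X$.} Put $y^t=mw^tv^t-x^{0t}$. We must show that $y\in\sum_iX^i$. The vector $y$ has the same block totals as $\sum_ix^i$, so $y(S_j)=\sum_i\rho^i(S_j)$ for large $m$. Since $y/m\to\hat\sigma$, regularity also gives $y(S)\le\sum_i\rho^i(S)$ for all $S\in\mathcal S$ and large $m$.

Fix such an $m$ and any $b\in\R^h$. Order the slots block by block, and by increasing $b$ inside each block. Let $y^\circ\in\sum_iX^i$ be the sum of the greedy profiles for this ordering. On each block, $y^\circ$ has the same total as $y$, and its partial sums are at least those of $y$. Applying \eqref{eq:abel} on each block gives $\ip b{y^\circ}\le\ip by$. So no linear functional strictly separates $y$ from the compact convex set $\sum_iX^i$, and $y$ belongs to it.

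5) \emph{Conclusion.} By step 1), Proposition \ref{prop:average} applies to the blocks for large $m$. By step 4), its lower bound on $F^m(x^\star)$ is attained. Therefore
\begin{equation}\label{eq:exact}
m^2(\PoA_m-1)=\frac{\sum_tw^tc''(\theta^t)(\zeta_m^t)^2}{2\sum_tw^tc(v^t)}
\end{equation}
for large $m$, where $\theta^t\to\lambda^t$. Step 3) now gives \eqref{eq:K}.

For c), take $\hat x^0$ as in Proposition \ref{prop:generic}. If some block has two or more slots, then $z\ne0$, and $K>0$ because $c''(\lambda^t)>0$. Otherwise $Z=\{0\}$, so $\zeta_m=0$ and the right-hand side of \eqref{eq:exact} vanishes.
\end{proof}

\begin{remark}
In the affine case $K=\sum_tw^t(z^t)^2/\sum_tw^t(\lambda^t)^2$. Parts b) and c) need no moment beyond the first, although the largest charging level may then grow almost linearly in $m$. The reason is step 2): vehicles of bounded size already keep the differences $u^s-u^t$ inside a block of order $1/m$.
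\end{remark}

\subsection{Role of the assumptions}\label{sec:limits}
We first show that neither the exceptional set nor the first moment can be dispensed with.

\begin{proposition}\label{prop:examples}
Consider the affine case with $h=2$, $p=(1,1)$ and $x^0=0$.\\
a) There is a bounded i.i.d.\ population for which, almost surely, $m^2(\PoA_m-1)$ has lower limit $0$ and upper limit $1$.\\
b) For every $\nu\in(0,1)$ there is an i.i.d.\ population whose charging levels have finite moments of all orders below $\nu$, and for which $\PoA_m$ does not tend to $1$ in probability.
\end{proposition}
\begin{proof}
Call a vehicle \emph{rigid} if $\underline x^i=\overline x^i=(0,\gamma^i)$, and \emph{free} if $\underline x^i=0$ and $\overline x^i=(\gamma^i,\gamma^i)$. Let each type have probability $1/2$, independently of $\gamma^i$. In the affine case the equilibrium is unique \cite{DMP}.

a) Let $\gamma^i=1$, and suppose that $n_R$ vehicles are rigid and $n_F$ are free. If $n_R>n_F$, the profile in which all free vehicles use slot $0$ is both an equilibrium and optimal. If $n_R\le n_F$, put $\eta=n_R/(n_F+1)$. By \eqref{eq:VI}, at equilibrium each free vehicle plays $\frac12(1+\eta,1-\eta)$, and the load is $\frac12(m-\eta,m+\eta)$. The load $\frac12(m,m)$ is feasible, so $m^2(\PoA_m-1)=\eta^2$. Almost surely $n_R/(n_F+1)\to1$, and both cases occur infinitely often by recurrence of the simple random walk.

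b) Let $\PP\{\gamma^i>s\}=s^{-\nu}$ for $s\ge1$. Put $M=m^{1/\nu}$ and fix a small $\eta\in(0,1)$. Let $E_m$ be the event that one rigid and one free vehicle have levels in $[M,(1+\eta)M]$, while the other levels sum to at most $\eta M$.

Choose $\theta\in(0,1)$ with $\nu\theta^{1-\nu}/(1-\nu)\le\eta/4$, so that $\E[\gamma^1\mathbf 1_{\{\gamma^1\le\theta M\}}]\le\eta M/(4m)$. The probability that $m-2$ given levels are all at most $\theta M$ tends to $\exp(-\theta^{-\nu})$. Conditionally on this, and for large $m$, Markov's inequality shows that their sum is at most $\eta M$ with probability at least $1/2$. A given vehicle has a given type and a level in $[M,(1+\eta)M]$ with probability $(1-(1+\eta)^{-\nu})/(2m)$. Summing over the $m(m-1)$ mutually exclusive choices of the two large vehicles gives $\liminf_m\PP(E_m)>0$.

On $E_m$, the best response of the large free vehicle is $M(3/4,1/4)+O(\eta M)$. The equilibrium load is therefore $M(3/4,5/4)+O(\eta M)$, while a load $M(1,1)+O(\eta M)$ is feasible. Hence $\PoA_m\ge17/16-O(\eta)$ on $E_m$, with an absolute implied constant.
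\end{proof}

Our prices in different slots are rescalings of one function. Among convex increasing prices, these are the only ones under which every population is asymptotically efficient. This is the counterpart, for charging constraints, of the characterization of monomials in \cite[Theorem 2]{PPL}.

\begin{proposition}
Let the price in slot $t$ be $g_t\big((\sum_ix^{it}+x^{0t})/m\big)$, where each $g_t$ satisfies Assumption \ref{ass:basic}.b). Then $\PoA_m\to1$ for every population of identical vehicles and every demand $x^0=m\hat x^0$ if and only if there are constants $p^t>0$ such that $g_t(y)=g_0(p^ty)$ for all $t$ and all $y\ge0$.
\end{proposition}
\begin{proof}
Sufficiency is Theorem \ref{thm:main}.a). For necessity, fix $t\ne0$ and $a,b>0$ with $g_0(a)=g_t(b)$, and put $\varepsilon=\min\{a,b\}$. Let each vehicle have level $2\varepsilon$, limits $[0,2\varepsilon]$ in slots $0$ and $t$, and zero limits elsewhere. Let $\hat x^0$ be $a-\varepsilon$ in slot $0$, $b-\varepsilon$ in slot $t$, and zero elsewhere. The feasible loads per vehicle in the two slots are $(a+\theta,b-\theta)$ with $|\theta|\le\varepsilon$, and the social cost per vehicle is
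\[
\Gamma(\theta)=(a+\theta)g_0(a+\theta)+(b-\theta)g_t(b-\theta).
\]
If $\theta>0$ at an equilibrium, some vehicle can move from $0$ to $t$. As in Proposition \ref{prop:move}, $g_0(a+\theta)\le g_t(b-\theta+2\varepsilon/m)$, which forces $\theta\le2\varepsilon/m$. Symmetrically, $\theta\ge-2\varepsilon/m$. So $\PoA_m\to1$ implies that $0$ minimizes $\Gamma$, and $\Gamma'(0)=0$ reads $ag_0'(a)=bg_t'(b)$.

Along the curve $g_0(a)=g_t(b)$, $a,b>0$, we thus have $db/da=b/a$, so $a=p^tb$ for a constant $p^t>0$. As the common price decreases to $\max\{g_0(0),g_t(0)\}$, one of $a,b$ tends to $0$, and hence both do. Both functions are unbounded, so $b$ ranges over all of $(0,\infty)$ along the curve. This gives $g_t(b)=g_0(p^tb)$ for $b>0$, and for $b=0$ by continuity.
\end{proof}

\section{Concluding remarks}\label{sec:concl}
We have shown that the relative loss caused by selfish charging decays with the square of the fleet size, and we have found its leading constant, both in the worst case for affine prices and almost surely for random populations with convex prices. Outside a null set of non-PEV demands, the loss has exactly this order when the limiting optimum gives two slots the same price, and it is eventually zero otherwise.

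Two questions remain open. At non-regular demands the rescaled loss need not converge almost surely, and Proposition \ref{prop:examples}.a) suggests looking for a limit in distribution. Under ramping constraints, Theorem \ref{thm:poly} bounds the order of the loss but does not give its leading constant.

\end{document}
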